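# A coin-tossing proof of robustness in finite discounted Constrained Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Markov Decision Processes with finitely many states and actions, a discounted cost and finitely many discounted constraints. Zadorojniy and Shwartz proved that a stationary policy which uses only the actions of an optimal stationary policy is again optimal, once the constraint levels are reset to the values it attains. For inequality constraints only the binding levels are reset, and the others must remain satisfied. We give a short, self-contained proof of both statements. It writes the optimal policy as a lottery and changes finitely many of the weights. No linear programming, duality or extreme points are used.

**Index Terms:** Constrained MDP, Discounted Cost, Robustness, Randomized Policies, Mixtures.

## I. Introduction

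A constrained Markov Decision Process (MDP) asks for a policy that minimizes one expected cost while several others are held at, or below, given levels [2]. A transmitter, for instance, may minimize delay under a power budget. Optimal policies for such problems often randomize. When the budget changes, one would like to retune the probabilities instead of solving the problem again.

Zadorojniy and Shwartz [1] justified this for finite discounted models. Start from an optimal stationary policy and change its probabilities in any way that introduces no new action at any state. The result is optimal for the equality constraints that it satisfies [1, Theorem 8]. A companion result treats inequality constraints [1, Theorem 13]. For further sensitivity analysis see [3].

The proofs in [1] identify the occupation measures of policies with the non-negative solutions of a system of balance equations. The equality case then follows from the Karush-Kuhn-Tucker conditions and a comparison of supports. The inequality case has a separate proof, which decomposes occupation measures into those of deterministic policies and exchanges one component for a competitor. Such decompositions are studied in [4], and the faces of sets of occupation measures or flows in [5], [6].

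The shortest route we can assemble from this literature combines the exchange of [1] with [5, Lemma 3.1]. One shows that the new occupation measure is dominated by a multiple of the old one and subtracts a little of it. The characterization by balance equations then shows that the normalized difference comes from a policy. That route is also brief once the characterization is available, so our gain over it lies in what must be known rather than in the number of lines.

We need neither the characterization nor the domination. Tossing a coin exhibits the old policy as a lottery over policies that imitate the new one for longer and longer. Since affine subspaces of a Euclidean space are closed, the exchange can be made by adjusting finitely many weights of this lottery. One lemma gives both theorems. If optimality is defined among stationary policies only, as in [1], we also need the classical fact that these attain every cost vector. We prove it in a few lines, and it is the only place where an occupation measure appears.

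The ingredients have precedents. The exchange (3) below is that of [1, Eq. (16)], stated for cost vectors. The coin is the splitting device of Markov chain theory [7]. Making random choices in advance goes back to Kuhn [8], and Main and Randour [9] combine it with finite-dimensional convexity to study multi-objective MDPs. The adjustment of weights is a discrete form of the fact that a mean lies in the relative interior of the convex hull of the support; see [10]. To our knowledge these ideas have not previously been combined to prove the theorems of [1].

Section II states the problem. Section III treats lotteries and stationary policies. Section IV contains the proof, and Section V concludes.

*Notation:* Vector inequalities are read coordinatewise, and $\|\cdot\|$ is the maximum norm. Distributions on states are row vectors.

## II. The Constrained Problem

### A. The Model

The state space $X$ and the action space $U$ are finite. The initial state $X_1$ has a fixed distribution $\sigma$, and action $u$ in state $y$ leads to state $x$ with probability $P_{yx}(u)$. The immediate costs are collected in one function $g=(c,d_1,\dots,d_K)$ from $X\times U$ to $\mathbb R^{K+1}$.

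A *policy* selects $U_t$ on the basis of the history $(X_1,U_1,\dots,X_t)$. It may use private randomness, independent of the initial state and of the randomness that drives the transitions. A policy $\pi$ is *stationary* if it draws each $U_t$ afresh from a distribution $\pi(\cdot|X_t)$. We write $\Pi$ for the set of all policies and $S$ for the stationary ones.

Fix $0<\beta<1$. The *cost vector* of a policy $\nu$ is

$$
J(\nu)=\big(C(\nu),D(\nu)\big)\triangleq(1-\beta)\,E^{\nu}\sum_{t=1}^{\infty}\beta^{t-1}g(X_t,U_t), \tag{1}
$$

where $D=(D_1,\dots,D_K)$.

### B. Constraints and optimality

For $V\in\mathbb R^K$ we consider two problems.

**COP($V$):** minimize $C(\nu)$ subject to $D(\nu)=V$.

**COPi($V$):** minimize $C(\nu)$ subject to $D(\nu)\le V$.

*Remark 1:* The minimum may be taken over $\Pi$ or over $S$. By Lemma 2 below, a stationary policy is optimal in one sense if and only if it is optimal in the other. We therefore argue in $\Pi$, and Theorems 4 and 6 hold under both conventions.

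## III. Lotteries and Stationary Policies

### A. Lotteries

Given countably many policies $\nu_i$ and probabilities $q_i$ summing to one, draw an index $i$ before the process starts and follow $\nu_i$ forever. This *lottery* is a policy. Conditioning on the index in (1) shows that its cost vector is

$$
\sum_i q_iJ(\nu_i). \tag{2}
$$

### B. Stationary policies

The next lemma and its proof are classical; see [11] and [2, Chapter 3]. It is used only in Remark 1.

**Lemma 2:** For every $\nu\in\Pi$ there is a $\mu\in S$ with $J(\mu)=J(\nu)$.

*Proof:* Put $f(x,u)=(1-\beta)\sum_{t\ge1}\beta^{t-1}P^\nu(X_t=x,U_t=u)$ and $m(x)=\sum_u f(x,u)$. Choose $\mu\in S$ with $f(x,u)=m(x)\mu(u|x)$, and let $P_\mu$ be its transition matrix. Separating the term $t=1$ gives

$$
m(x)=(1-\beta)\sigma(x)+\beta\sum_{y,u}f(y,u)P_{yx}(u),
$$

that is, $m=(1-\beta)\sigma+\beta mP_\mu$. By iteration, $m=(1-\beta)\sum_{t\ge1}\beta^{t-1}\sigma P_\mu^{t-1}$. Since $\sigma P_\mu^{t-1}$ is the law of $X_t$ under $\mu$, we obtain $J(\mu)=\sum_{x,u}m(x)\mu(u|x)g(x,u)=J(\nu)$. ∎

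## IV. Robustness Analysis

For stationary policies, write $\pi'\ll\pi$ if $\pi'(u|x)=0$ whenever $\pi(u|x)=0$. The following lemma says that a small part of $\pi$ can then be treated as $\pi'$ and exchanged for any other policy.

**Lemma 3:** Let $\pi,\pi'\in S$ satisfy $\pi'\ll\pi$, and let $\nu\in\Pi$. For every sufficiently small $\varepsilon>0$ there is a $\mu\in\Pi$ with

$$
J(\mu)=J(\pi)+\varepsilon\big(J(\nu)-J(\pi')\big). \tag{3}
$$

*Proof:* As $X$ and $U$ are finite, $\delta\pi'\le\pi$ for some $0<\delta<1$. Hence $\pi=\delta\pi'+(1-\delta)\pi''$ with $\pi''\in S$. For $n\ge0$, let $\theta_n$ use $\pi'$ for $n$ steps, then $\pi''$ for one step, and then $\pi$ forever.

We can run $\pi$ with a coin that shows heads with probability $\delta$. Toss it at each step, using $\pi'$ on heads and $\pi''$ on tails; after the first tail, stop tossing and use $\pi$. Given the past, each action then has distribution $\pi(\cdot|X_t)$, as required. If the tosses are made in advance, this procedure is a lottery over the $\theta_n$, so

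$$
J(\pi)=\sum_{n\ge0}p_nJ(\theta_n),\qquad p_n=(1-\delta)\delta^n>0. \tag{4}
$$

The policies $\theta_n$ and $\pi'$ agree for $n$ steps, so $\|J(\theta_n)-J(\pi')\|\le2\beta^n\max\|g\|\to0$. The affine hull of the points $J(\theta_n)$ is closed, like every affine subspace of $\mathbb R^{K+1}$, and therefore contains $J(\pi')$. That is,

$$
J(\pi')=\sum_{n\ge0}a_nJ(\theta_n),\qquad \sum_{n\ge0}a_n=1, \tag{5}
$$

for real numbers $a_n$ of which only finitely many are non-zero.

For small $\varepsilon>0$ the numbers $p_n-\varepsilon a_n$ are therefore all non-negative, and their sum is $1-\varepsilon$. Let $\mu$ be the lottery that picks $\nu$ with probability $\varepsilon$ and $\theta_n$ with probability $p_n-\varepsilon a_n$. Now (2), (4) and (5) give (3). ∎

The main theorem follows at once.

**Theorem 4** ([1, Theorem 8]): Let $\pi\in S$ be optimal for COP($V$), and let $\pi'\in S$ satisfy $\pi'\ll\pi$. Then $\pi'$ is optimal for COP($V'$), where $V'=D(\pi')$.

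*Remark 5:* The policy $\pi'$ need not be close to $\pi$, and it may drop actions that $\pi$ uses. Nothing is assumed about which states are visited.

*Proof:* By definition $\pi'$ is feasible for COP($V'$). Let $\nu$ be any feasible policy for that problem, and take $\varepsilon$ and $\mu$ from Lemma 3. Since $D(\nu)=D(\pi')$, equation (3) gives $D(\mu)=D(\pi)=V$. The optimality of $\pi$ now yields

$$
0\le C(\mu)-C(\pi)=\varepsilon\big(C(\nu)-C(\pi')\big), \tag{6}
$$

so $C(\pi')\le C(\nu)$. ∎

### A. Inequality constraints

The same exchange handles COPi.

**Theorem 6** ([1, Theorem 13]): Let $\pi\in S$ be optimal for COPi($V$), and let $B=\{k: D_k(\pi)=V_k\}$ be the set of binding constraints. Let $\pi'\in S$ satisfy $\pi'\ll\pi$ and $D_k(\pi')\le V_k$ for $k\notin B$. Put $V'_k=D_k(\pi')$ for $k\in B$ and $V'_k=V_k$ for $k\notin B$. Then $\pi'$ is optimal for COPi($V'$).

*Proof:* The hypotheses make $\pi'$ feasible for COPi($V'$). Let $\nu$ be any feasible policy for that problem, and take $\mu$ as in (3). For $k\in B$ we have $D_k(\nu)\le D_k(\pi')$, so $D_k(\mu)\le D_k(\pi)=V_k$. For $k\notin B$ we have $D_k(\pi)<V_k$, so $D_k(\mu)\le V_k$ when $\varepsilon$ is small enough. Thus $\mu$ is feasible for COPi($V$), and (6) applies. ∎

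### B. Other criteria

*Remark 7:* The proof of Lemma 3 uses the form of the costs only through (2) and the convergence $J(\theta_n)\to J(\pi')$. Both remain true if the horizon is finite, or if each of the $K+1$ costs has its own discount factor in $(0,1)$, as in [12]. Likewise, $\pi$ and $\pi'$ may depend on the history $h$, provided that $\pi'\ll\pi$ is replaced by $\delta\pi'(u|h)\le\pi(u|h)$ for a single $\delta>0$ and all $u,h$. In these settings the proofs of Lemma 3 and Theorems 4 and 6 apply unchanged, with optimality taken over $\Pi$.

The argument does not cover the long-run average cost, for which $J(\theta_n)$ need not converge to $J(\pi')$.

## V. Conclusions

For finite discounted models, the robustness theorems of [1] follow from two observations. A stationary policy is a lottery over policies whose cost vectors approach that of any given stationary policy using only its actions. In finite dimension, that limit is a finite affine combination of the approximants. Equality and inequality constraints are then handled by the same change of weights.
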